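# A SHARP LIMIT FOR UNEQUAL REGULARIZATION WEIGHTS IN RELATIVELY SMOOTH VARIATIONAL INEQUALITIES AND BOX-SIMPLEX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ablaev, Stonyakin, Alkousa and Pasechnyuk apply their adaptive method for relatively strongly monotone variational inequalities to box-simplex games. They add the two blocks of the gradient of Sherman's prox-function to the operator with weights $\mu_y$ and $\mu_z$, and state that the resulting modulus of strong monotonicity is $\min\{\mu_y,\mu_z\}$. We show that this fails in general and determine how far the approach extends. If the larger weight is less than $9+4\sqrt5$ times the smaller, the method converges at a dimension-free linear rate once it is given a corrected modulus, which is sharp. For every fixed pair of rational weights in $(0,1/2)$ with a larger ratio, solving the problem to inverse-polynomial accuracy is PPAD-hard, even for sparse symmetric positive definite matrices. Every non-separable $C^2$ prox-function with positive definite Hessian has a similar threshold. Beyond it, problems built from $N$ copies of the prox-function on a suitable product of segments, with a black-box monotone part, require $2^{\Omega(N)}$ operator calls.

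**Keywords:** variational inequality · relatively strongly monotone operator · relatively smooth operator · box-simplex game · lower bound · PPAD

## 1. INTRODUCTION

Relative smoothness of an operator appeared independently in [2] and [3], and [3] combined it with relative strong monotonicity to obtain a linearly convergent mirror prox method. An adaptive version of that method was analysed in [1]. One of its two applications there regularizes the two players of a game with different weights. This paper finds the weights for which such an application is possible and proves lower bounds, valid for all methods, beyond them.

Let $Q$ be a closed convex set. A *weak solution* of the variational inequality with operator $g$ is a point $x_*\in Q$ such that $\langle g(x),x_*-x\rangle\le0$ for all $x\in Q$. A prox-function $d$ defines the Bregman divergence $V(x',x)=d(x')-d(x)-\langle\nabla d(x),x'-x\rangle$. Operators are evaluated only where $d$ is differentiable.

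**Definition 1.** The operator $g$ is *relatively $\mu$-strongly monotone* if, for all $x,x'$,
$$\langle g(x')-g(x),x'-x\rangle\ge\mu\big(V(x',x)+V(x,x')\big).\tag{1}$$
It is *relatively $L$-smooth* if, for all $x,x',x''$,
$$\langle g(x')-g(x),x''-x\rangle\le L\big(V(x'',x)+V(x,x')\big).\tag{2}$$

Under these conditions with $\mu>0$, Theorem 1 of [1] states that Algorithm 1 below, started with $L_0\le2L$, satisfies
$$V(x_*,x_k)\le\Big(1+\frac{\mu}{2L}\Big)^{-k}V(x_*,x_0).\tag{3}$$

We take $Q=Y\times Z$, write $x=(y,z)$, and study operators
$$g(x)=\hat g(x)+\big(\mu_y\nabla_yd(x),\ \mu_z\nabla_zd(x)\big),\qquad\hat g\text{ monotone},\quad\mu_y,\mu_z>0.\tag{4}$$
As Section 5 shows, they may have no weak solution. We therefore also use the following standard notion.

**Definition 2.** A point $x\in Q$ is an *$\varepsilon$-solution* if $\langle g(x),x-x'\rangle\le\varepsilon$ for all $x'\in Q$. A $0$-solution is called *exact*.

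For a monotone operator, every exact solution is a weak solution.

**Example 1 (box-simplex games).** Let $Y=[-1,1]^n$, let $Z$ be the unit simplex in $\mathbb R^n$, and let $A\ne0$. Put
$$\hat g(x)=(A^\top z+c,\ b-Ay),\tag{5}$$
$$d(x)=z^\top|A|y^2+\kappa\|A\|_\infty\sum_iz_i\ln z_i.\tag{6}$$
Absolute values and squares are taken entrywise, and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. This prox-function goes back to Sherman [4]. The form (6) with $\kappa=10$ is used in [1, 3, 5].

The variable $z$ can be eliminated. Define
$$e_l(y)=\exp\frac{(Ay)_l-\mu_z(|A|y^2)_l-b_l}{\kappa\mu_z\|A\|_\infty},\qquad\bar z(y)=\frac{e(y)}{\sum_le_l(y)}.\tag{7}$$
Up to a multiple of the all-ones vector $\mathbf 1$, the block $g_z(y,z)$ equals $\kappa\mu_z\|A\|_\infty\ln(z/\bar z(y))$. By Brouwer's theorem, the continuous operator $y\mapsto g_y(y,\bar z(y))$ has an exact solution $y$ on the box. Then $(y,\bar z(y))$ is an exact solution for $g$.

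Example 2 of [1] considers this problem with $\kappa=10$ and positive definite $A$. It asserts that (1) holds with $\mu=\min\{\mu_y,\mu_z\}$, and the experiments in [1] include $\mu_y=10^{-6}$, $\mu_z=10^{-2}$. The assertion would be correct for a separable prox-function, but (6) is not separable. We prove that the dividing line is
$$(\mu_y+\mu_z)^2=2\kappa\mu_y\mu_z.$$
For $\kappa=10$ this means $\mu_z/\mu_y=9\pm4\sqrt5$. If the left side is smaller, (3) holds with a corrected modulus. If it is larger by any amount, the problem is PPAD-hard, provided the parameters are fixed rationals with $\mu_y,\mu_z<1/2$. In that case no other method or prox-function yields a polynomial-time algorithm, unless all PPAD problems have one. The convergence theorem of [1] itself is unaffected.

The closest positive result is that of Jambulapati, Jin, Sidford and Tian [6]. They solve box-simplex games with two regularization weights, but their regularized game remains zero-sum and convex-concave, unlike (4). On the negative side, general Lipschitz variational inequalities need exponentially many queries [8, 10], and affine ones are PPAD-hard [9, 11]. Loss of monotonicity alone does not imply hardness, since the existence of a weak solution already permits a polynomial-time algorithm [12]. The cited lower bounds design the non-monotone operator freely. Here the non-monotone part is prescribed and may be arbitrarily weak. In Example 1 the feasible set is prescribed too, and one matrix determines both the game and the prox-function.

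The paper has four main sections. Section 2 computes the exact modulus and proves convergence below the threshold. Section 3 contains the main result, the lower bound for box-simplex games. Section 4 extends it to other prox-functions and gives an unconditional oracle bound. Section 5 presents a $3\times3$ counterexample with the weights used in [1].

## 2. THE EXACT MODULUS OF RELATIVE STRONG MONOTONICITY AND CONVERGENCE BELOW THE THRESHOLD

We first recall the method.

> **Algorithm 1** (adaptive mirror prox [1]). The input is $L_0>0$ and $\mu>0$. Set $x_0=\arg\min_Qd$.
>
> For $k\ge0$, take the least integer $i\ge0$ for which $L_{k+1}=2^{i-1}L_k$ and
> $$\tilde x_k=\arg\min_{x\in Q}\{\langle g(x_k),x\rangle+L_{k+1}V(x,x_k)\},$$
> $$x_{k+1}=\arg\min_{x\in Q}\{\langle g(\tilde x_k),x\rangle+L_{k+1}V(x,x_k)+\mu V(x,\tilde x_k)\}$$
> satisfy $\langle g(x_k)-g(\tilde x_k),x_{k+1}-\tilde x_k\rangle\le L_{k+1}\big(V(\tilde x_k,x_k)+V(x_{k+1},\tilde x_k)\big)$.

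Let $d$ be convex and twice continuously differentiable. For a point $x$ and directions $u,v$ parallel to $Y,Z$, write
$$h_{11}=u^\top\nabla^2_{yy}d(x)u,\qquad h_{12}=u^\top\nabla^2_{yz}d(x)v,\qquad h_{22}=v^\top\nabla^2_{zz}d(x)v.$$
Assume that neither $h_{11}$ nor $h_{22}$ vanishes identically. The *coupling coefficient* of $d$ is the least $\rho\in[0,1]$ such that $|h_{12}|\le\rho\sqrt{h_{11}h_{22}}$ for all $x,u,v$. It is zero exactly when $d$ is separable, that is, $d(y,z)=d_1(y)+d_2(z)$.

**Theorem 1.** *Let $\rho<1$. The operator (4) satisfies (1) with the possibly negative constant*
$$\mu_*=\frac{\mu_y+\mu_z}{2}-\frac{|\mu_y-\mu_z|}{2\sqrt{1-\rho^2}}.\tag{8}$$
*If $\hat g$ has the form (5), no larger constant works. Moreover, $\mu_*>0$ if and only if $\rho(\mu_y+\mu_z)<2\sqrt{\mu_y\mu_z}$.*

*Proof.* The contribution of $\hat g$ to the left side of (1) is nonnegative, and it is zero for (5). For the second term of (4), inequality (1) is equivalent to
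$$(\mu_y-\mu)h_{11}+(\mu_y+\mu_z-2\mu)h_{12}+(\mu_z-\mu)h_{22}\ge0\quad\text{for all }x,u,v.$$
Taking $u=0$ or $v=0$ forces $\mu\le\min\{\mu_y,\mu_z\}$. For such $\mu$, rescaling $u$ and $v$ shows that the condition is equivalent to
$$\rho(\mu_y+\mu_z-2\mu)\le2\sqrt{(\mu_y-\mu)(\mu_z-\mu)}.$$
With $t=(\mu_y+\mu_z)/2-\mu$ this reads $\rho^2t^2\le t^2-(\mu_y-\mu_z)^2/4$, that is, $\mu\le\mu_*$. The last claim follows by squaring. ∎

Thus $\mu_*<\min\{\mu_y,\mu_z\}$ whenever $\rho>0$ and the weights differ.

To apply (3) to Example 1 we also need (2). For the operator (5), it is verified in [3] along the iterates of mirror prox; see also [7]. We give a proof for arbitrary triples of points. The Hessian estimate in part (a) is the usual one from [4, 5].

**Theorem 2.** *In Example 1 let $\kappa>2$, and put $\nu=\min\{1,(\kappa-2)/8\}$.*

*(a) The coupling coefficient is at most $\sqrt{2/\kappa}$, with equality for the $2\times2$ identity matrix.*

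*(b) For all weights, $g$ is relatively $L$-smooth with $L=\mu_z+(3+8|\mu_y-\mu_z|)/\nu$.*

*(c) If $(\mu_y+\mu_z)^2<2\kappa\mu_y\mu_z$, then (3) holds for Algorithm 1 with $L_0\le2L$ and*
$$\mu=\frac{\mu_y+\mu_z}{2}-\frac{|\mu_y-\mu_z|}{2}\sqrt{\frac{\kappa}{\kappa-2}}>0.$$

*Proof.* (a) Put $a=\|A\|_\infty$. Then
$$h_{11}=2\sum_{i,j}|A_{ij}|z_iu_j^2,\qquad h_{12}=2\sum_{i,j}|A_{ij}|y_ju_jv_i,\qquad h_{22}=\kappa a\sum_i\frac{v_i^2}{z_i}.$$
The Cauchy–Schwarz inequality gives $h_{12}^2\le(2/\kappa)h_{11}h_{22}$. In particular, $d$ is convex for $\kappa\ge2$. Equality holds for $A=I$, $y=(1,1)$, $z=(\frac12,\frac12)$ and $u=v=(1,-1)$.

(b) For $x'-x=(u,v)$, define two quantities that are symmetric in $x$ and $x'$:
$$U=\sum_{i,j}|A_{ij}|(z_i+z_i')u_j^2,\qquad D=\sum_i\frac{v_i^2}{z_i+z_i'}.$$
We claim that
$$V(x',x)\ge\nu\big(U/4+aD\big).\tag{9}$$
The Bregman divergence of the monomial $z_iy_j^2$ equals
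$$\frac{z_i+z_i'}2u_j^2+\frac{3y_j+y_j'}2u_jv_i\ \ge\ \frac{z_i+z_i'}4u_j^2-\frac{4v_i^2}{z_i+z_i'}.$$
The divergence of the entropy is at least $\sum_i(\sqrt{z_i'}-\sqrt{z_i})^2\ge D/2$. This proves (9) for $\kappa\ge10$. For $2<\kappa<10$, the function $d$ is the combination, with coefficients $\nu$ and $1-\nu$, of the convex functions (6) for $\kappa=10$ and $\kappa=2$. So (9) holds in this case too.

Now let $x'-x=(u',v')$ and $x''-x=(u'',v'')$, with corresponding quantities $U',D'$ and $U'',D''$. Put $S=(U'+U'')/4+a(D'+D'')$. By (9), $\nu S\le V(x'',x)+V(x,x')$.

Let $\delta_i$ be the $i$-th term of $D'$. Since $|v_i'|^2\le\delta_i(2z_i+|v_i'|)$, we have $|v_i'|\le\delta_i+\sqrt{2z_i\delta_i}$. As $|u_j''|\le2$, it follows that $|v_i'||u_j''|\le3\delta_i+z_i|u_j''|^2/2$. Hence
$$\sum_{i,j}|A_{ij}||v_i'||u_j''|\le3aD'+U''/2,$$
and the same holds with $x'$ and $x''$ exchanged. Therefore
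$$\langle\hat g(x')-\hat g(x),x''-x\rangle=v'^\top Au''-v''^\top Au'\le3S,$$
$$|\langle\nabla_yd(x')-\nabla_yd(x),u''\rangle|=2\Big|\sum_{i,j}|A_{ij}|(v_i'y_j'+z_iu_j')u_j''\Big|\le6aD'+U'+2U''\le8S.$$
The operator $\nabla d$ satisfies (2) with constant $1$ by the three-point identity. The claim follows from $g=\hat g+\mu_z\nabla d+(\mu_y-\mu_z)(\nabla_yd,0)$.

(c) The right side of (8) is nonincreasing in $\rho$, so (a) and Theorem 1 give (1) with the stated $\mu$. A solution exists by Example 1. Now use (b) and [1, Theorem 1]. ∎

**Remark 1.** For $\kappa=10$ the modulus is $\frac12(\mu_y+\mu_z)-\frac{\sqrt5}{4}|\mu_y-\mu_z|$, and $L<8$ for weights in $(0,1/2)$. By (a) and Theorem 1, no larger modulus is valid for all positive definite matrices.

## 3. A LOWER BOUND FOR BOX-SIMPLEX GAMES BEYOND THE THRESHOLD

We reduce from polymatrix games with $N$ players and two actions per player. Let $J$ be the set of the $2N$ pairs (player, action), and let $\bar j$ denote the other action of the player of $j$. A game of degree three is given by a rational loss matrix $P\in[0,1]^{J\times J}$ with $P_{jj}=P_{j\bar j}=0$ and at most six nonzero entries in each row and column. A strategy profile is a vector $\pi\in[0,1]^J$ with $\pi_j+\pi_{\bar j}=1$.

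Rubinstein [9, Theorem 1] proved that, for an absolute constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-approximate Nash equilibrium of such a game. This is a profile with
$$\pi_j\big((P\pi)_j-(P\pi)_{\bar j}\big)\le\varepsilon_0\qquad(j\in J).\tag{10}$$

**Theorem 3.** *Fix rational numbers $\kappa>0$ and $\mu_y,\mu_z\in(0,1/2)$ with*
$$(\mu_y+\mu_z)^2>2\kappa\mu_y\mu_z.\tag{11}$$
*Given rational $A,b,c$, it is PPAD-hard to find an $n^{-9}$-solution of the problem in Example 1. If $\kappa>2$, it is also PPAD-hard to find a point $x$ with $V(x_*,x)\le n^{-9}$ for some exact solution $x_*$. Both claims hold even if $A$ is symmetric and positive definite, $\|A\|_\infty=1$, and the number of nonzero entries per row is bounded in terms of $\kappa,\mu_y,\mu_z$.*

Once $z$ is eliminated, each row of $A$ contributes one term to an operator in $y$. In Steps 1 and 2 we pretend that a row may have absolute values $\beta_j$ and signed values $\theta_j\beta_j$, with fractional signs $\theta_j\in[-1,1]$. With such rows we encode the game near the vertex $y=\mathbf 1$. As in reductions between games [13], a dominant term equalizes the total masses of the players, and a small term carries the payoffs. In Steps 3–5 we replace fractional signs by periodic patterns of true signs and show that every approximate solution can still be decoded.

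*Proof.* Constants in $O(\cdot)$ depend only on $\kappa,\mu_y,\mu_z$. Put $m=\mu_y+\mu_z$.

**Step 1: an auxiliary operator.** An *element* is a pair $\beta\in[0,1]^J$, $\theta\in[-1,1]^J$. For $\xi\in[0,2]^J$, which stands for $\mathbf 1-y$, it defines
$$E(\xi)=\exp\Big(\frac1{\kappa\mu_z}\sum_k\beta_k\big[(2\mu_z-\theta_k)\xi_k-\mu_z\xi_k^2\big]\Big),$$
$$f_j(\xi)=\beta_j\big[\theta_j+2\mu_y-E(\xi)(\theta_j+2\mu_y-2\mu_y\xi_j)\big].$$
We have $f(0)=0$, and the linear part of $f_j$ at zero is
$$\beta_j\Big[2\mu_y\xi_j+\frac{\theta_j+2\mu_y}{\kappa\mu_z}\sum_k\beta_k(\theta_k-2\mu_z)\xi_k\Big].\tag{12}$$
We use three kinds of elements. Entries that are not mentioned are zero.

*Pair elements.* For each player take $\beta_j=\beta_{\bar j}=1/4$ and $\theta_j=\theta_{\bar j}=-1$. Then
$$f_j=\tfrac14\big[(1-2\mu_y)(E-1)+2\mu_y\xi_jE\big].$$
Put $\sigma_0=(1-2\mu_y)/(16\kappa\mu_z)>0$ and $\sigma=(1+2\mu_z)\sigma_0$. The linear part of $f_j$ is $\frac{\mu_y}2\xi_j+\sigma(\xi_j+\xi_{\bar j})$. On the whole cube $[0,2]^J$ we have $E-1\ge\ln E\ge(\xi_j+\xi_{\bar j})/(4\kappa\mu_z)$, so
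$$f_j(\xi)\ge\tfrac{\mu_y}2\xi_j+\sigma_0(\xi_j+\xi_{\bar j}).\tag{13}$$

*Negative elements.* By (11) there is a rational $\beta_0\in(0,1)$ with
$$2\kappa\mu_y\mu_z<\beta_0m^2\le4\kappa\mu_y\mu_z.$$
This is the only use of (11). For each $j$ take $\beta_j=\beta_0$ and $\theta_j=\mu_z-\mu_y$. Write
$$K=\kappa\mu_z/\beta_0,\qquad p=m-2\mu_y\xi_j,\qquad q=m-2\mu_z\xi_j,\qquad\varphi(\xi_j)=pE.$$
Then $f_j=\beta_0(\varphi(0)-\varphi(\xi_j))$, and
$$\varphi'=E\Big(\frac{pq}K-2\mu_y\Big),\qquad\varphi''=\frac EK\Big[q\Big(\frac{pq}K-4\mu_y\Big)-2\mu_zp\Big].$$
Thus $\gamma=\beta_0\varphi'(0)$ is positive, and the linear part of $f_j$ is $-\gamma\xi_j$. Moreover,
$$f_j(\xi)\ge-\gamma\xi_j\qquad\text{on }[0,2]^J.\tag{14}$$
Indeed, $p$ and $q$ decrease in $\xi_j$. While both are nonnegative, $pq\le m^2\le4\mu_yK$, so $\varphi''\le0$. Where $p\ge0>q$, we have $\varphi'<0$. Hence $\varphi'\le\varphi'(0)$ on the initial interval where $p\ge0$, which gives (14) there. Where $p<0$, we have $\varphi<0$ and so $f_j>0$.

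*Links.* For each $(j,k)$ with $P_{jk}>0$ take $\beta_j=\beta_k=1/4$, $\theta_j=2\mu_z$ and $\theta_k=1$. By (12), the linear parts of $f_j$ and $f_k$ are $\frac{\mu_y}2\xi_j+\omega\xi_k$ and $\omega'\xi_k$, where
$$\omega=\frac{m(1-2\mu_z)}{8\kappa\mu_z}>0,\qquad\omega'=\frac{\mu_y}2+\frac{(1+2\mu_y)(1-2\mu_z)}{16\kappa\mu_z}>0.$$
To first order, $k$ acts on $j$ and $j$ does not act on $k$.

Let $\eta\in(0,1)$ be rational. Give each pair element the weight $1$, the link $(j,k)$ the weight $\eta P_{jk}$, and the negative element of $j$ the weight
$$\frac1\gamma\Big[\frac{\mu_y}2+\eta\sum_k\Big(\frac{\mu_y}2P_{jk}+\omega'P_{kj}\Big)\Big].$$
Index all elements by $i$, with data $\beta_{ij},\theta_{ij},E_i,f^i$ and weights $w_i$, and put
$$F(\xi)=-\eta^2\mathbf 1+\sum_iw_if^i(\xi).$$
Each coordinate occurs in at most 14 elements, and all weights are $O(1)$. The negative elements cancel the terms $\frac{\mu_y}2\xi_j$ and $\omega'\xi_j$ in the linear part, so
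$$F_j(\xi)=-\eta^2+\sigma(\xi_j+\xi_{\bar j})+\eta\omega(P\xi)_j+O(\|\xi\|_\infty^2).\tag{15}$$
The links contribute $O(\eta\|\xi\|_\infty)$ on the whole cube. Hence (13) and (14) give
$$F_j(\xi)\ge-\eta^2+\sigma_0(\xi_j+\xi_{\bar j})-O(\eta\|\xi\|_\infty).\tag{16}$$

**Step 2: recovering an equilibrium.** Let $\eta$ be small, and suppose that $\xi\in[0,2]^J$ satisfies
$$F_j(\xi)(\xi_j-r)\le\eta^6\qquad(j\in J,\ r\in[0,2]).\tag{17}$$
Take $j$ with $\xi_j=\|\xi\|_\infty$. If $\xi_j>\eta^2$, then (17) with $r=0$ gives $F_j\le\eta^4$, and (16) gives $(\sigma_0-O(\eta))\xi_j\le2\eta^2$. In either case $\|\xi\|_\infty=O(\eta^2)$.

Taking $r=2$ now gives $F_j\ge-\eta^6$ for every $j$. By (15), $\sigma(\xi_j+\xi_{\bar j})\ge\eta^2-O(\eta^3)$. The larger of $\xi_j,\xi_{\bar j}$ is therefore at least $\eta^2/(4\sigma)$. By (17), the corresponding component of $F$ is at most $4\sigma\eta^4$. Using (15) again, we obtain
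$$\sigma(\xi_j+\xi_{\bar j})=\eta^2(1+O(\eta)).$$
Define $\pi_j=\xi_j/(\xi_j+\xi_{\bar j})$. Then $\xi_j=(\eta^2/\sigma)(\pi_j+O(\eta))$, and (15) yields
$$F_j-F_{\bar j}=\frac{\omega\eta^3}{\sigma}\big((P\pi)_j-(P\pi)_{\bar j}\big)+O(\eta^4).$$
On the other hand,
$$\pi_j(F_j-F_{\bar j})\le\frac{\eta^6}{\xi_j+\xi_{\bar j}}+\eta^6=O(\eta^4).$$
So the left side of (10) is at most $O(\eta)$. We fix $\eta$, independently of the game, so that (17) implies (10).

**Step 3: the instance.** Choose a positive integer $M$ such that $M(1+\theta)/2$ is an integer for $\theta=2\mu_z$ and for $\theta=\mu_z-\mu_y$. Whenever $\beta_{ij}>0$, fix an $M$-periodic function $\chi_{ij}:\mathbb Z\to\{-1,1\}$ with mean $\theta_{ij}$. Otherwise put $\chi_{ij}=1$.

Let $\bar\beta=\max\{1/2,\beta_0\}$, and let $H$ be the least multiple of $M$ with $5M/H<(1-\bar\beta)/2$. Define a matrix $B$ with rows $(i,s)$, $s\in\mathbb Z_M$, and columns $(j,t)$, $t\in\mathbb Z_H$, by
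$$B_{is,jt}=\beta_{ij}\chi_{ij}(t-s)/H.$$
Its absolute row sums are at most $\bar\beta$. Since $\sum_i\beta_{ij}<5$, its absolute column sums are less than $(1-\bar\beta)/2\le1/4$. Hence $\|B\|_2^2\le\|B\|_1\|B\|_\infty<(1-\bar\beta)/2$. It follows that
$$A=\begin{pmatrix}1&0&0\\0&(1-\bar\beta)I&B\\0&B^\top&\frac12I\end{pmatrix}$$
is symmetric and positive definite, with $\|A\|_\infty=1$ and $O(1)$ nonzero entries per row. Its indices are $0$, the pairs $(i,s)$ and the pairs $(j,t)$. Its order satisfies $N\le n=O(N)$.

Let $\zeta\in(0,1)$ be a small rational constant, chosen in Step 5, and put $\lambda=\zeta/N^2$. By adding isolated players we may assume $N\ge\zeta^{-4}$, so that $n^{-9}\le\lambda^4$. Set
$$c_0=c_{is}=-3,\qquad c_{jt}=\frac\lambda H\tilde c_j,\qquad\tilde c_j=\eta^2-\sum_iw_i\beta_{ij}(\theta_{ij}+2\mu_y).$$
Choose a rational $b$ for which the numbers (7) satisfy
$$e_0(\mathbf 1)=1,\qquad e_{is}(\mathbf 1)=\lambda w_i/M,\qquad e_{jt}(\mathbf 1)=\lambda^2,$$
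each up to a factor in $[1-\lambda,1+\lambda]$. This requires logarithms only to accuracy of order $\lambda$, so the instance is computable in polynomial time.

**Step 4: eliminating $z$.** Let $(y,z)$ be a $\lambda^4$-solution. Comparing it with $(y,\bar z(y))$ gives
$$\kappa\mu_z\sum_l(z_l-\bar z_l)\ln(z_l/\bar z_l)\le\lambda^4.$$
By Pinsker's inequality, $\|z-\bar z(y)\|_1=O(\lambda^2)$.

For $l=0$ and $l=(i,s)$ we have $g_{y,l}\le-3+1+2\mu_y\le-1$. Changing only $y_l$ to $1$ shows that $1-y_l\le\lambda^4$.

All ratios $e_l(y)/e_l(\mathbf 1)$ lie between two positive constants. Consequently,
$$e_0(y)=1+O(\lambda),\qquad e_{jt}(y)=O(\lambda^2),\qquad e_{is}(y)=\frac{\lambda w_i}M E_{is}(y)(1+O(\lambda)),$$
where
$$E_{is}(y)=\exp\Big(\frac1{\kappa\mu_zH}\sum_{j,t}\beta_{ij}\big[\chi_{ij}(t-s)(y_{jt}-1)-\mu_z(y_{jt}^2-1)\big]\Big).$$
In particular, $\sum_le_l(y)=1+O(\lambda N)$. Substituting into $g_y$ gives $g_{y,jt}=\frac\lambda H\big(G_{jt}(y)+O(\lambda N)\big)$, with
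$$G_{jt}(y)=\tilde c_j+\frac1M\sum_{i,s}w_i\beta_{ij}E_{is}(y)\big(\chi_{ij}(t-s)+2\mu_yy_{jt}\big).$$
Changing only the coordinate $y_{jt}$ in Definition 2, we obtain
$$G_{jt}(y)(y_{jt}-r)\le O(\zeta/N)\qquad(r\in[-1,1]).\tag{18}$$

**Step 5: the copies of each coordinate nearly agree.** Fix $h\in\mathbb Z_H$ and let $y'_{jt}=y_{j,t+h}$. Then
$$E_{is}(y')=E_{i,s+h}(y),\qquad G_{jt}(y')=G_{j,t+h}(y).$$
So $y'$ also satisfies (18). Use (18) for $y$ with $r=y'_{jt}$ and for $y'$ with $r=y_{jt}$. Summing gives
$$\sum_{j,t}\big(G_{jt}(y)-G_{jt}(y')\big)(y_{jt}-y'_{jt})\le O(\zeta).\tag{19}$$

The shift preserves the sums $\sum_ty_{jt}^2$. It also preserves the numbers
$$\Omega_j=\frac1M\sum_{i,s}w_i\beta_{ij}E_{is}(y).$$
Therefore the left side of (19) equals
$$\frac{\kappa\mu_zH}M\sum_{i,s}w_i\big(E_{is}(y)-E_{is}(y')\big)\ln\frac{E_{is}(y)}{E_{is}(y')}+2\mu_y\sum_{j,t}\Omega_j(y_{jt}-y'_{jt})^2.$$
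The first sum is nonnegative. The pair elements bound every $\Omega_j$ below by a positive constant. Since $h$ was arbitrary, $y_{jt}-y_{j0}=O(\sqrt\zeta)$ for all $j,t$.

Put $\xi_j=1-y_{j0}$. If every $y_{jt}$ is replaced by $y_{j0}$, then $E_{is}$ becomes $E_i(\xi)$ and $G_{jt}$ becomes $-F_j(\xi)$. The functions $G_{jt}$ are $O(1)$-Lipschitz in the maximum norm. Hence (18) gives
$$F_j(\xi)(\xi_j-r)\le O(\sqrt\zeta)\qquad(j\in J,\ r\in[0,2]).\tag{20}$$
For a small enough constant $\zeta$ this implies (17), and Step 2 recovers a solution of (10). This proves the first claim.

Finally, let $\kappa>2$ and $V(x_*,x)\le\lambda^4$ for an exact solution $x_*=(y_*,z_*)$. Steps 4 and 5 apply to $x_*$. Also $z_*=\bar z(y_*)$, so the coordinates of $z_*$ belonging to pair elements are at least a constant times $\lambda$. By (9), $|y_{j0}-y_{*,j0}|^2=O(\lambda^3)$. Since $F$ is $O(1)$-Lipschitz in the maximum norm, the vector $\xi_j=1-y_{j0}$ again satisfies (20). This proves the second claim. ∎

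**Remark 2.** The numbers $9\pm4\sqrt5$ are irrational. For $\kappa=10$, Theorems 2 and 3 therefore cover every pair of rational weights in $(0,1/2)$. The pair $(10^{-6},10^{-2})$ falls under Theorem 3. By Theorem 2(b), the hard operators are still relatively smooth with $L<8$.

**Remark 3.** For equal weights the threshold is $\kappa=2$, the value at which (6) can lose convexity. The entropy coefficient $10$ can be lowered to any $\kappa>2$ while keeping a dimension-free linear rate. For rational $\kappa\in(0,2)$ and a rational common weight in $(0,1/2)$, the problem is PPAD-hard.

## 4. EXTENSION OF THE LOWER BOUND TO OTHER NON-SEPARABLE PROX-FUNCTIONS

We now show that the sign of (8) marks the boundary of tractability for other prox-functions as well, provided that the feasible set may be chosen.

Let $d$ be a $C^2$ function with positive definite Hessian on a product of two open convex sets, and let $\rho$ be its coupling coefficient. Put
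$$d_N(y,z)=\sum_{k=1}^Nd(y_k,z_k).$$
By the Cauchy–Schwarz inequality, the coupling coefficient of $d_N$ is at most $\rho$. So if $\rho(\mu_y+\mu_z)<2\sqrt{\mu_y\mu_z}$, Theorem 1 gives a positive modulus independent of $N$.

For the opposite case we use a second result of Rubinstein [10, Theorem 3.2 and Corollary 4.4], which builds on [8]. There are constants $\Lambda,\varepsilon_1>0$ with the following property. Given oracle access to a map $f:[0,1]^N\to[0,1]^N$ that is $\Lambda$-Lipschitz in the Euclidean norm, any bounded-error randomized method needs $2^{\Omega(N)}$ queries in the worst case to find $s$ with $\|f(s)-s\|_2^2\le\varepsilon_1N$.

**Theorem 4.** *Fix such a function $d$ and weights with $\rho(\mu_y+\mu_z)>2\sqrt{\mu_y\mu_z}$. For each statement below there are segments $I_y,I_z$ and constants $\varepsilon,L>0$, independent of $N$, such that the statement holds for relatively $L$-smooth operators (4) with prox-function $d_N$ on $Q=I_y^N\times I_z^N$.*

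*(a) It is PPAD-hard to find an $\varepsilon$-solution when $\hat g$ has the form (5) with rational data.*

*(b) When $\hat g$ is a monotone operator given by an oracle, any bounded-error randomized method needs $2^{\Omega(N)}$ operator calls in the worst case to find an $\varepsilon N$-solution.*

*Proof.* Choose a rational point $(y^0,z^0)$ and rational directions $u,v$ with $(\mu_y+\mu_z)^2h_{12}^2>4\mu_y\mu_zh_{11}h_{22}$. Put
$$p=\mu_yh_{11},\qquad r=\mu_zh_{22},\qquad q_1=\mu_yh_{12},\qquad q_2=\mu_zh_{12}.$$
Let $\delta=0$ in case (a). In case (b), take $\delta>0$ so small that $(q_1+q_2)^2>4(p+\delta)r$. In both cases the equation
$$(p+\delta)r+(\alpha+q_1)(\alpha-q_2)=0\tag{21}$$
has a simple real root $\alpha$. Put $k_1=\alpha+q_1$ and $k_2=\alpha-q_2$. Simplicity of the root gives $k_1+k_2\ne0$, and also $k_1-k_2=q_1+q_2\ne0$.

Fix an integer $T\ge|k_2|/r+1$. For a small rational $\tau>0$, define the segments by
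$$y_k=y^0+\tau s_ku,\quad s_k\in[0,1],\qquad\qquad z_k=z^0+\tau t_kv,\quad t_k\in[-T,T].$$
Describe an operator by its coordinates $\Phi_k=\langle g_{y_k},u\rangle/\tau$ and $\Psi_k=\langle g_{z_k},v\rangle/\tau$. Then
$$\langle g(x),x-x'\rangle=\tau^2\big(\langle\Phi,s-s'\rangle+\langle\Psi,t-t'\rangle\big).$$
The second term of (4) has coordinates $(ps+q_1t,\ q_2s+rt)+o(1)$, plus a constant vector. Here and below, $o(1)$ denotes a scalar, or a vector in the maximum norm, that tends to zero with $\tau$ uniformly in $N$ and in the instance.

Take $\hat g$ with components parallel to $u$ and $v$, and with coordinates
$$\big(W^\top t+\delta s+\eta R(s),\ -Ws\big),\qquad W=\alpha I+\eta X,$$
minus the constant vector just mentioned. The map $R$ and the matrix $X$ are specified below. The absolute row and column sums of $X$ will be bounded.

For small $\eta>0$, the vector $t^\circ=(k_2s+\eta Xs)/r$ lies in $[-T,T]^N$. By (21), the coordinates of $g$ are
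$$\Psi=r(t-t^\circ)+o(1),$$
$$\Phi=\eta\Theta(s)+\frac{\eta^2}rX^\top Xs+(k_1I+\eta X^\top)(t-t^\circ)+o(1),$$
where $\Theta(s)=(k_1X+k_2X^\top)s/r+R(s)$. Set $\varepsilon=\tau^3$.

(a) Take a game as in Section 3, and let $s_k$ be the probability of the first action of player $k$. The differences between the losses of the first and second actions form an affine map $Cs+c^0$. Its coefficients are bounded, and $C$ has at most three nonzero entries in each row and column. Condition (10) says that $(Cs+c^0)_k(s_k-s')\le\varepsilon_0$ for all $k$ and all $s'\in[0,1]$. Choose
$$R(s)=c^0,\qquad X=\frac{r\,(k_1C-k_2C^\top)}{k_1^2-k_2^2}.$$
Then $\Theta(s)=Cs+c^0$, and $\hat g$ has the form (5) with $A=W\otimes vu^\top/(\|u\|_2^2\|v\|_2^2)$.

At an $\varepsilon$-solution, changing a single $t_k$ to $t_k^\circ$ shows that $t-t^\circ=o(1)$. Changing a single $s_k$ then gives
$$\eta\,\Theta_k(s)(s_k-s')\le O(\eta^2)+o(1).$$
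Choosing first $\eta$ and then $\tau$ small enough yields (10).

The coordinates of $\hat g$ involve finitely many real constants that do not depend on the game. Replace them by rationals within distance $\tau$. This preserves the form (5) and changes only the $o(1)$ terms.

(b) Choose $X=0$, $R(s)=s-f(s)$ and $\eta=\delta/\Lambda$. Then $\delta s+\eta R(s)$ is monotone, and so is $\hat g$. At an $\varepsilon N$-solution, changing $t$ to $t^\circ$ gives $\|t-t^\circ\|_2^2/N=o(1)$. Changing $s$ to $f(s)$ and applying the Cauchy–Schwarz inequality then gives $\eta\|s-f(s)\|_2^2/N=o(1)$. For small $\tau$ we get $\|s-f(s)\|_2^2\le\varepsilon_1N$. Each operator call can be answered with one query to $f$, so the lower bound follows.

In both cases $g$ is Lipschitz and $d_N$ is strongly convex on $Q$ in the Euclidean norm, with constants independent of the instance. By Young's inequality, (2) holds with $L$ equal to the ratio of these constants. ∎

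**Remark 4.** In these instances $\|g\|_2$ and the diameter of $Q$ are $O(\sqrt N)$. If $V(x_*,x)\le\varepsilon'$ for an exact solution $x_*$, then $x$ is an $O(\sqrt{\varepsilon'N})$-solution. Thus part (b) unconditionally excludes any estimate of type (3) with a rate independent of $N$ and polynomially many calls per iteration. For every non-separable $d$ of the above kind, the hypothesis of Theorem 4 holds once the weights are sufficiently unequal.

## 5. NUMERICAL EXAMPLE

Take the parameters $\kappa=10$, $\mu_y=10^{-6}$, $\mu_z=10^{-2}$ from [1], and let
$$A=\begin{pmatrix}0.505&-0.495&0\\-0.495&0.505&0\\0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\0.99\end{pmatrix},\qquad c=-\begin{pmatrix}0.00335\\0.00335\\3\end{pmatrix}.$$
The eigenvalues of $A$ are $0.01,1,1$, and $\|A\|_\infty=1$. Consider the points $x(t)=(y,\bar z(y))$ with $y=(t,t,1)$. At these points $g_z$ is a multiple of $\mathbf 1$, $g_{y,3}<0$, and
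$$g_{y,1}=g_{y,2}=\psi(t)=\frac{0.01+2\cdot10^{-6}t}{2+\exp((t^2-t)/10)}-0.00335.$$

| $t$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| $10^5\psi(t)$, rounded | $-1.67$ | $1.13$ | $-1.60$ |

There are thus at least three exact solutions: $x(1)$, and $x(t)$ for a zero of $\psi$ in each of the intervals $(0,1/2)$ and $(1/2,1)$. So the operator is not relatively strongly monotone for any strictly convex prox-function.

There is also no weak solution. All components of $g_y(x(1))$ are negative, so $\langle g(x(1)),x_*-x(1)\rangle\le0$ forces $y_*=\mathbf 1$. But then
$$\langle g(x(1/2)),x_*-x(1/2)\rangle=\psi(1/2)>0.$$

The experiments in [1] do not meet this difficulty, because there $A$ has positive entries and $c\ge0$. In that case $g_{y,j}=(A^\top z)_j(1+2\mu_yy_j)+c_j>0$ everywhere, and the unique exact solution has $y=-\mathbf 1$.

## 6. CONCLUSION

We have determined how far the linear rate of [1] extends to unequal regularization weights. The correct modulus is (8). For box-simplex games with the standard prox-function, its worst-case value is positive exactly when the ratio of the larger weight to the smaller is below $9+4\sqrt5$. Beyond this ratio, for fixed rational weights in $(0,1/2)$, the problem is PPAD-hard. For products of other non-separable $C^2$ prox-functions with positive definite Hessian, on suitable feasible sets, the corresponding threshold separates a dimension-free linear rate from exponential oracle complexity.

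We have not treated parameters exactly on the threshold. Theorem 3 concerns inverse-polynomial accuracy, and we do not know whether it holds for constant accuracy. It is also open whether, for box-simplex games just below the threshold, the dependence of the iteration count on $1/\mu_*$ can be improved.
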